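\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{example}[defi]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\gl}{\mathsf{g}}
\DeclareMathOperator{\Nset}{N}

\begin{document}

\title{Approximating Weighted Ordinal Dominance Cones\\ with Few Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on the trade-offs between $K$ ordered categories define the weighted ordinal ordering cone. Klamroth, Stiglmayr and Sudhoff Santos determined its facets and thereby reduced weighted ordinal optimization to Pareto optimization with up to $2^{K-1}$ objectives.

We show that this reduction is the last level of a hierarchy whose fixed levels have polynomial size. For all admissible weights and every $m\geq1$, an explicit set of at most $\binom K1+\binom K3+\dots+\binom K{2m-1}$ facets gives a Pareto problem whose efficient solutions are all ordinally efficient and approximate every feasible solution within the factor $1+1/m$. In particular, $K$ objectives give the factor $2$. The factors and the exponents are best possible: for constant positive weights and fixed $\alpha>1$, the least number of linear objectives that guarantees the factor $\alpha$ is $\Theta(K^{2\lceil1/(\alpha-1)\rceil-1})$. We also allow weights on $k$ pairs of non-consecutive categories. The worst-case exponent for the factor $1+\varepsilon\leq2$ is then of order $(k+1)/\varepsilon$.

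\medskip\noindent
Keywords: multi-objective optimization, ordinal costs, polyhedral cones, objective reduction, approximation
\end{abstract}

\section{Introduction}

It is usually easy to say which of two streets is safer for cycling, and hard to say by how much. Ordinal optimization therefore places each street in one of $K$ ordered categories and judges a route by the distance it covers in each of them, see \cite{KSS23}. Often somewhat more is known. A cyclist may consider one meter of a busy road to be at least as bad as two meters of a quiet street, and at most as bad as five. Klamroth, Stiglmayr and Sudhoff Santos \cite{KSS26} model such statements by the bounds $\omega_i\nu_i\leq\nu_{i+1}$ and $\gamma_i\nu_{i+1}\leq\nu_i$ on the unknown unit costs $\nu_1,\dots,\nu_K$. Their main result describes and counts the facets of the resulting ordering cone. Taking one objective per facet turns the problem into a Pareto problem. If all weights are positive, this problem has $2^{K-1}$ objectives, and an exact linear transformation cannot have fewer.

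In this paper, we determine how the number of objectives depends on the accuracy. We continue to require that every solution returned is efficient for the original problem. An efficient solution may be omitted, however, if some returned solution costs at most $\alpha$ times as much for \emph{all} admissible unit costs. Let $p_\alpha$ be the least number of linear objectives with this guarantee, so that $p_1$ is the number of facets. For $\alpha>1$ and $m=\lceil1/(\alpha-1)\rceil$, our main result (Theorem~\ref{thm:main}) gives
\[
 p_\alpha\leq\binom K1+\binom K3+\dots+\binom K{2m-1}
\]
by an explicit choice of facets. For $m\geq K/2$ this is the transformation of \cite{KSS26}. For positive weights we prove a lower bound of order $\kappa^{2m-1}$, where $\kappa=1+\sum_i(1-\omega_i\gamma_i)$. The two bounds match if the products $\omega_i\gamma_i$ stay away from $1$. Unless $1/(\alpha-1)$ is an integer, $p_\alpha$ has order $\kappa^{2m-1}$ for \emph{every} choice of positive weights. Finally, Theorem~\ref{thm:pairs} treats weights between non-consecutive categories, an extension proposed in \cite{KSS26}.

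Earlier descriptions of cones of this kind are exact and have exponential size. The $2^{K-1}$ extreme points for consecutive ratio bounds are due to Ahn and Park \cite{AP14}. For equal weights, the same vectors serve as building blocks of differentially private mechanisms \cite{KL26}. Positive ratio bounds on all pairs define the dual of the solvency cone of mathematical finance. L\"ohne and Rudloff \cite{LR15} characterize its extreme rays, of which there are between $2^K-2$ and $\binom{2K-2}{K-1}$ under strict triangle inequalities.

Multiplicative approximation of Pareto sets was developed by Papadimitriou and Yannakakis \cite{PY00}. We use its version for ordering cones, see \cite{VWW17,HHRT21}. Herzel et al.\ \cite{HHRT21} bound the loss caused by enlarging the cone in the biobjective case. Weuste and Stiglmayr \cite{WS26} select few \emph{solutions} under a polyhedral cone, using its full facet matrix. The reduction of the number of \emph{objectives} is studied by Brockhoff and Zitzler \cite{BZ09} and, closest to our question, by Karzand \cite{Kar26}, who characterizes the least number of linear scores that reproduce a polyhedral order and analyzes several relaxations. Our Lemma~\ref{lem:char} is a duality statement in the same spirit. To our knowledge, neither the polynomial upper bounds nor the lower bounds of this paper were known.

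Section~\ref{sec:concepts} fixes the model. Section~\ref{sec:dual} translates the guarantee to the dual cone and describes the facets. The main theorem is proved in Section~\ref{sec:main} and extended in Section~\ref{sec:pairs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Optimality Concepts and Transformations}\label{sec:concepts}

Let $K\geq2$. The outcome of a feasible solution is the vector $y\in\R^K_\geqq$ whose $i$-th entry is the number, or the total length, of its elements in category $i$. As in \cite{KSS26}, we consider weights from
\[
 \Omega\coloneqq\{(\omega,\gamma)\in\R^{K-1}_\geqq\times\R^{K-1}_\geqq:\ \rho_i\coloneqq\omega_i\gamma_i<1\text{ for all }i\}.
\]
The weights are \emph{positive} if all $\rho_i>0$. With the unit vectors $e^i$, put $u^i\coloneqq e^{i+1}-\omega_ie^i$ and $g^i\coloneqq e^i-\gamma_ie^{i+1}$. These $2(K-1)$ vectors generate the \emph{weighted ordinal ordering cone} $C$. It contains $\R^K_\geqq$, because $\gamma_iu^i+g^i=(1-\rho_i)e^i$ and $u^i+\omega_ig^i=(1-\rho_i)e^{i+1}$. Its dual cone is the set of \emph{numerical representations}
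\[
 V\coloneqq C^*=\{\nu\in\R^K_\geqq:\ \omega_i\nu_i\leq\nu_{i+1},\ \gamma_i\nu_{i+1}\leq\nu_i\text{ for }i=1,\dots,K-1\}.
\]
We write $y\leqq_Cy'$ if $y'-y\in C$, that is, if $\nu^\top y\leq\nu^\top y'$ for all $\nu\in V$. The set of minimal elements of $Y$ in this order is the non-dominated set $\Nset(Y,C)$. The symbol $\leqq$ and quotients of vectors are meant componentwise, and $z=z^+-z^-$ is the decomposition into positive and negative part. An interval $[a,b]$ of categories is the set $\{a,\dots,b\}$.

\begin{defi}\label{def:trans}
Let $C\supseteq\R^K_\geqq$ be any pointed polyhedral cone and let $\alpha\geq1$. For $A\in\R^{p\times K}$ and $Y\subset\R^K_\geqq$, put $Y_A\coloneqq\{y\in Y:Ay\in\Nset(AY,\R^p_\geqq)\}$. We call $A$ an \emph{$\alpha$-transformation} if, for every finite set $Y\subset\R^K_\geqq$,
\begin{enumerate}
 \item[\textup{(T1)}] $Y_A\subseteq\Nset(Y,C)$, and
 \item[\textup{(T2)}] for every $y\in Y$ there is $y^*\in Y_A$ with $y^*\leqq_C\alpha y$.
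\end{enumerate}
The least number of rows of an $\alpha$-transformation is denoted by $p_\alpha(C)$.
\end{defi}

Thus $Y_A$ is the output of a Pareto solver for the objectives $Ay$. For $\alpha=1$, the two conditions say that $Y_A=\Nset(Y,C)$. Note that $A$ does not depend on the feasible set, and that one point $y^*$ has to serve all numerical representations.

\section{Dual Cones and Facets}\label{sec:dual}

\subsection{Transformations and the Dual Cone}

\begin{lem}\label{lem:char}
In the setting of Definition~\ref{def:trans}, let $W$ be the cone generated by the rows of $A$. Then $A$ is an $\alpha$-transformation if and only if
\begin{enumerate}
 \item[\textup{(i)}] $W\subseteq C^*$, and $Az\neq0$ for all $z\in C\setminus\{0\}$, and
 \item[\textup{(ii)}] for every $\nu\in C^*$ there is $\mu\in W$ with $\nu\leqq\mu\leqq\alpha\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume (i) and (ii). By (i), dominance with respect to $C$ implies Pareto dominance of the images, which gives (T1). For $y\in Y$ choose $y^*\in Y_A$ with $Ay^*\leqq Ay$. For $\nu$ and $\mu$ as in (ii) we get $\nu^\top y^*\leq\mu^\top y^*\leq\mu^\top y\leq\alpha\nu^\top y$. This is (T2).

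For the converse, consider $Y=\{z^+,z^-\}$. If $z\in C\setminus\{0\}$, then (T1) gives $z^+\notin Y_A$. Hence $Az\geqq0$ and $Az\neq0$, which proves (i). If $z$ is any vector with $Az\geqq0$ and $Az\neq0$, then $Y_A=\{z^-\}$, and (T2) gives $\alpha z^+-z^-\in C$. Applying this to $z+\varepsilon e^1$ and letting $\varepsilon\downarrow0$ gives the same conclusion for $Az=0$. Now suppose that the box $\{\mu:\nu\leqq\mu\leqq\alpha\nu\}$ misses $W$ for some $\nu\in C^*$. Strict separation yields a vector $z$ with $Az\geqq0$ and $\nu^\top(\alpha z^+-z^-)<0$, a contradiction.
\end{proof}

It suffices to check (ii) for generators of $C^*$. The second part of (i) holds if $A$ has rank $K$, or if one row is interior to $C^*$. For $\alpha=1$ the lemma requires $W=C^*$, so $p_1(C)$ is the number of facets of $C$.

\subsection{Description of the Facets by Words}

From now on, $C$ is again the weighted ordinal ordering cone. A \emph{word} is an element $r\in\{\uu,\gl\}^{K-1}$. A vector $\nu\geqq0$ \emph{follows} $r$ if $\nu_{i+1}=\omega_i\nu_i$ whenever $r_i=\uu$, and $\nu_i=\gamma_i\nu_{i+1}$ whenever $r_i=\gl$. Such a vector lies in $V$, since $\rho_i<1$. An example is the normal vector $n(r)$ of \cite{KSS26}, given by
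\begin{equation}\label{eq:normal}
 n(r)_j\coloneqq\prod_{i<j,\ r_i=\uu}\omega_i\ \prod_{i\geq j,\ r_i=\gl}\gamma_i .
\end{equation}

We set $r_0\coloneqq\gl$ and $r_K\coloneqq\uu$. A category $j$ is a \emph{peak} of $r$ if $(r_{j-1},r_j)=(\gl,\uu)$, and a \emph{valley} if $(r_{j-1},r_j)=(\uu,\gl)$. At a valley, the costs switch from the slowest to the fastest admissible growth. Peaks and valleys are the \emph{turning points}. They alternate, beginning and ending with a peak, and every subset of $[1,K]$ of odd size is the set of turning points of exactly one word. Hence there are $\binom K{2v+1}$ words with $v$ valleys. A \emph{run} of $r$ is a maximal interval $[a,b]\subseteq[1,K]$ with $a<b$ and $r_a=\dots=r_{b-1}$.

\begin{defi}
Let $A_m$ be the matrix whose rows are the non-zero vectors $n(r)$ for which $r$ has fewer than $m$ valleys. Let $V_m\subseteq V$ be the cone generated by these rows.
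\end{defi}

The matrix $A_1$ occurs in \cite{KSS26} in the proof that $C$ is pointed. Its $i$-th row belongs to the word with the single peak $i$ and equals $(\dots,\gamma_{i-2}\gamma_{i-1},\gamma_{i-1},1,\omega_i,\omega_i\omega_{i+1},\dots)$. Subtracting $\omega_i$ times row $i+1$ from row $i$, for $i=1,\dots,K-1$, produces a triangular matrix with determinant $\prod_i(1-\rho_i)>0$. So every $A_m$ has rank $K$.

The facets are counted in \cite{KSS26} under the assumption that all $\omega_i$ are positive. We need their description without this assumption. Call $[a,b]$, with $a\leq b$, \emph{admissible} if $a=1$ or $\gamma_{a-1}=0$, and if moreover $b=K$ or $\omega_b=0$. Let $\sigma_i\in\{0,1,2\}$ be the number of positive weights among $\omega_i$ and $\gamma_i$.

\begin{lem}\label{lem:facets}
Let $(\omega,\gamma)\in\Omega$.
\begin{enumerate}
 \item[\textup{(a)}] The extreme rays of $V$ are exactly the rays spanned by the non-zero vectors $n(r)$. The cone $C$ has $\sum_{[a,b]\ \mathrm{admissible}}\prod_{i=a}^{b-1}\sigma_i$ facets.
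 \item[\textup{(b)}] Every vector that follows a word with fewer than $m$ valleys lies in $V_m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu\in V$ and let $[a,b]$ be a maximal interval in its support. The constraints at the two ends show that $[a,b]$ is admissible. The restriction of $\nu$ to $[a,b]$, extended by zeros, lies in $V$.

If $\nu$ is extreme, its support is therefore a single interval $[a,b]$. For each $i\in[a,b-1]$, one of the two constraints with index $i$ is tight, since otherwise $\nu_1,\dots,\nu_i$ could be multiplied by $1\pm\varepsilon$. Only one is tight because $\rho_i<1$, and its weight is positive. Conversely, choose an admissible interval $[a,b]$ and letters $r_a,\dots,r_{b-1}$ whose weights are positive. Put $r_i=\gl$ for $i<a$ and $r_i=\uu$ for $i\geq b$. By \eqref{eq:normal}, the support of $n(r)$ is $[a,b]$. The support and the chosen equations determine $n(r)$ up to scaling, so it is extreme. This gives the count. The same argument shows that every non-zero $n(r)$ is extreme, as its support is an interval by \eqref{eq:normal}.

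For (b), split the vector along the maximal intervals $[a,b]$ of its support. Each part is a positive multiple of $n(r')$, where $r'$ arises from the given word by writing $\gl$ at all positions $i<a$ and $\uu$ at all positions $i\geq b$. This creates no new valley.
\end{proof}

For positive weights, every $\mu\in V\setminus\{0\}$ is strictly positive and satisfies $\omega_i\leq\mu_{i+1}/\mu_i\leq1/\gamma_i$. For the quotient $h=\mu/n(r)$ this means
\begin{equation}\label{eq:monotone}
 1\leq\frac{h_{i+1}}{h_i}\leq\frac1{\rho_i}\quad\text{if }r_i=\uu,\qquad
 \rho_i\leq\frac{h_{i+1}}{h_i}\leq1\quad\text{if }r_i=\gl.
\end{equation}
In particular, $h$ is monotone on every run of $r$. If $\mu=n(r')$, then $h_{i+1}/h_i$ equals $1$ for $r'_i=r_i$, and it equals the other bound in \eqref{eq:monotone} for $r'_i\neq r_i$.

\section{Approximating the Weighted Ordinal Ordering Cone}\label{sec:main}

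\subsection{Facets with Few Valleys}

We first show that it is enough to approximate each normal vector on each of its runs separately. The errors of different runs are allowed to accumulate.

\begin{lem}\label{lem:local}
Let the weights be positive, let $W\subseteq V$ be a polyhedral cone, and let $\beta_1,\dots,\beta_K\geq1$. Suppose that for every word $r$ there is $\mu\in W\setminus\{0\}$ such that $h=\mu/n(r)$ satisfies
\[
 h_j\leq\beta_jh_i\quad\text{whenever $i$ and $j$ lie in a common run of $r$.}
\]
Then for every $\nu\in V$ there is $\mu\in W$ with $\nu_j\leq\mu_j\leq\beta_j\nu_j$ for all $j$.
\end{lem}

\begin{proof}
Let $D=\operatorname{diag}(\beta_1,\dots,\beta_K)$ and suppose that the claim fails for $\nu$. Strict separation gives $z\in W^*$ with $\nu^\top Dz^+<\nu^\top z^-$. Then $z^-\neq0$. Since $W$ contains a strictly positive vector, also $z^+\neq0$. The vectors $n(r)$ generate $V$, so
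\[
 t\coloneqq\max_r\frac{n(r)^\top z^-}{n(r)^\top Dz^+}>1.
\]
Let $r$ attain the maximum, and put $n=n(r)$ and $d=tDz^+-z^-$. Then $d\in V^*=C$ and $n^\top d=0$. Thus $d$ is a non-negative combination of those generators of $C$ that are orthogonal to $n$. These are the $u^i$ with $r_i=\uu$ and the $g^i$ with $r_i=\gl$. If the $j$-th coordinate is multiplied by $n_j$ for all $j$, they become positive multiples of $e^{i+1}-e^i$ and $e^i-e^{i+1}$, respectively.

Consequently, $(n_jd_j)_j$ is the vector of net inflows of a non-negative flow in the digraph with arcs $i\to i+1$ for $r_i=\uu$ and $i+1\to i$ for $r_i=\gl$. This digraph is acyclic, so the flow decomposes into directed paths from nodes with negative to nodes with positive net inflow. Every directed path stays in one run. Let $f_{ij}\geq0$ be the amount sent from $i$ to $j$. As $z^+$ and $z^-$ have disjoint supports,
\[
 \sum_jf_{ij}=n_iz_i^-\qquad\text{and}\qquad\sum_if_{ij}=t\beta_jn_jz_j^+ .
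\]
Take $\mu$ and $h$ from the hypothesis for the word $r$. Then
\[
 \mu^\top z=\sum_{i,j}f_{ij}\Bigl(\frac{h_j}{t\beta_j}-h_i\Bigr)\leq\Bigl(\frac1t-1\Bigr)\sum_{i,j}f_{ij}h_i<0,
\]
which contradicts $z\in W^*$.
\end{proof}

The next lemma constructs the local approximation as an average of normal vectors. Averaging over pieces of bounded complexity to obtain a factor $1+1/m$ is familiar from Baker's shifting technique \cite{Bak94}. Here the pieces have to adapt to the weights. We define them by a threshold that moves only when it must.

\begin{lem}\label{lem:threshold}
Let the weights be positive, let $m\geq1$ be an integer, and put $\beta=1+1/m$. For every word $r$ there is $\mu\in V_m\setminus\{0\}$ such that $h=\mu/n(r)$ satisfies $h_j\leq\beta h_i$ whenever $i$ and $j$ lie in a common run of $r$.
\end{lem}

\begin{proof}
Let $[x_{l-1},x_l]$, $l=1,\dots,L$, be the runs of $r$ from left to right, and put $\pi_l=\prod_{i=x_{l-1}}^{x_l-1}\rho_i\in(0,1)$. We set $\tau_0=1$ and choose thresholds $\tau_1,\dots,\tau_L$ between $0$ and $1$ below. For $\theta\in(0,1)$, let $r^\theta$ be the word that has, at the positions $x_{l-1},\dots,x_l-1$, the letter $\gl$ if $\theta<\tau_l$ and the letter $\uu$ otherwise. Let $\nu^\theta$ be the multiple of $n(r^\theta)$ with first coordinate $n(r)_1$, and define
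\[
 \mu=\int_0^1\nu^\theta\,d\theta,\qquad
 \varphi_l(\theta)=\frac{\nu^\theta_{x_l}}{n(r)_{x_l}},\qquad
 H_l=\int_0^1\varphi_l(\theta)\,d\theta=h_{x_l}.
\]
All integrands are step functions. We have $\varphi_0\equiv1$. By the remark after \eqref{eq:monotone}, the quotient $\varphi_l(\theta)/\varphi_{l-1}(\theta)$ takes the following values:
\begin{equation}\label{eq:table}
 \begin{array}{l|cc}
  &\theta<\tau_l&\theta\geq\tau_l\\\hline
  \text{run $l$ of $r$ has the letter }\uu&1/\pi_l&1\\
  \text{run $l$ of $r$ has the letter }\gl&1&\pi_l
 \end{array}
\end{equation}

\emph{Choice of the thresholds.} Once $\tau_1,\dots,\tau_{l-1}$ are fixed, $H_l$ is a continuous increasing function of $\tau_l$.
\begin{itemize}
 \item If run $l$ has the letter $\uu$, keep $\tau_l=\tau_{l-1}$ if this gives $H_l\leq\beta H_{l-1}$. Otherwise choose $\tau_l<\tau_{l-1}$ with $H_l=\beta H_{l-1}$. This is possible because $\tau_l=0$ gives $H_l=H_{l-1}$.
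 \item If run $l$ has the letter $\gl$, keep $\tau_l=\tau_{l-1}$ if this gives $H_l\geq H_{l-1}/\beta$. Otherwise choose $\tau_l>\tau_{l-1}$ with $H_l=H_{l-1}/\beta$. This is possible because $\tau_l=1$ gives $H_l=H_{l-1}$.
\end{itemize}
By \eqref{eq:monotone}, $h$ now varies by a factor of at most $\beta$ on every run. It remains to show that each $r^\theta$ has fewer than $m$ valleys.

\emph{Counting the valleys.} Fix $\theta$ and put
\[
 q_l=\frac1{H_l}\int_0^\theta\varphi_l(\xi)\,d\xi\in(0,1).
\]
The factors in \eqref{eq:table} are non-increasing functions on $(0,1)$. Hence $q_0\leq q_1\leq\dots\leq q_L$.

Suppose that $\tau_l\leq\theta<\tau_{l-1}$. The threshold was lowered, so run $l$ has the letter $\uu$ and $H_l=\beta H_{l-1}$. Moreover, $\varphi_l=\varphi_{l-1}$ on $(\theta,1)$. Therefore
\begin{equation}\label{eq:down}
 1-q_l=(1-q_{l-1})/\beta .
\end{equation}
Suppose that $\tau_{l'-1}\leq\theta<\tau_{l'}$. The threshold was raised, so run $l'$ has the letter $\gl$ and $H_{l'}=H_{l'-1}/\beta$. Moreover, $\varphi_{l'}=\varphi_{l'-1}$ on $(0,\theta)$. Therefore
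\begin{equation}\label{eq:up}
 q_{l'}=\beta q_{l'-1}.
\end{equation}

Each valley of $r^\theta$ is the right end of a run $[x_{l-1},x_{l'-1}]$ of $r^\theta$ with the letter $\uu$, where $1\leq l<l'\leq L$. Both \eqref{eq:down} and \eqref{eq:up} apply to these indices; for $l=1$ this uses $\tau_0=1$. We obtain
\[
 q_{l'}=\beta q_{l'-1}\geq\beta q_l=q_{l-1}+\beta-1=q_{l-1}+\frac1m .
\]
The index ranges $\{l,\dots,l'\}$ of different valleys are disjoint. If $r^\theta$ has $v$ valleys, then $v/m\leq q_L-q_0<1$, and so $v<m$.
\end{proof}

Part (b) of the following theorem will be needed in Section~\ref{sec:pairs}.

\begin{theorem}\label{thm:cover}
Let $(\omega,\gamma)\in\Omega$, let $m\geq1$ be an integer, and let $\nu\in V$.
\begin{enumerate}
 \item[\textup{(a)}] There is $\mu\in V_m$ with $\nu\leqq\mu\leqq(1+1/m)\nu$.
 \item[\textup{(b)}] There is $\mu\in V_{m+2}$ with $\nu\leqq\mu\leqq(1+1/m)\nu$, $\mu_1=\nu_1$ and $\mu_K=\nu_K$.
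\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that the weights are positive. Then (a) follows from Lemmas~\ref{lem:local} and~\ref{lem:threshold}.

For (b), we verify the hypothesis of Lemma~\ref{lem:local} for $W=V_{m+2}$, with $\beta_1=\beta_K=1$ and $\beta_j=1+1/m$ otherwise. If $r$ has at most two runs, take $\mu=n(r)$. If it has $L\geq3$ runs $[x_{l-1},x_l]$, apply Lemma~\ref{lem:threshold} to the restriction of $r$ to the categories $[x_1,x_{L-1}]$. The result is a sum of vectors that follow words with fewer than $m$ valleys. Extend each summand to $[1,K]$ so that it follows $r$ on the first and on the last run. This adds at most two valleys. The sum $\mu$ of the extensions lies in $V_{m+2}$, and $\mu/n(r)$ is constant on the first and on the last run, as required.

For general weights, it suffices by Lemma~\ref{lem:facets}(a) to consider $\nu=n(r)$. Replace every zero weight by a small $\varepsilon>0$. The corresponding vector $n^\varepsilon(r)$ tends to $n(r)$ as $\varepsilon\downarrow0$. Write its approximation from (a) or (b) as $\sum_{r'}\mu^{\varepsilon,r'}$. Here $r'$ ranges over the words with fewer than $m$ or $m+2$ valleys, respectively, and $\mu^{\varepsilon,r'}$ follows $r'$ for the perturbed weights. The summands are non-negative and bounded, so they converge along a subsequence. Each limit follows its word for the original weights. By Lemma~\ref{lem:facets}(b), the sum of the limits is the desired vector.
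\end{proof}

\subsection{The Least Number of Objectives}\label{subsec:number}

For the lower bounds we must allow arbitrary vectors of $V$ as objectives. We show that one such vector can resemble only few facet normals.

Let the weights be positive, let $T>1$, and let $s,B\geq1$ be integers. A \emph{grid} consists of sets $J_1,\dots,J_{2s-1}\subseteq[2,K-1]$ of size $B$, each entirely to the left of the next, such that
\begin{equation}\label{eq:grid}
 \prod_{i=x}^{x'-1}\rho_i<T^{-2}\qquad\text{for all $x<x'$ in the same set }J_l .
\end{equation}
A \emph{test word} is a word with turning points $x_1\in J_1,\dots,x_{2s-1}\in J_{2s-1}$ and no others. There are $B^{2s-1}$ test words. For a test word $r$, put $x_0=1$ and $x_{2s}=K$. For $a\in V\setminus\{0\}$ and $h=a/n(r)$, let
\[
 P_j=h_{x_{2j-1}}\quad(j=1,\dots,s),\qquad Q_j=h_{x_{2j}}\quad(j=0,\dots,s).
\]
These numbers depend linearly on $a$, and \eqref{eq:monotone} gives
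\begin{equation}\label{eq:PQ}
 0<P_j\leq\min\{Q_{j-1},Q_j\}.
\end{equation}
We say that $a$ \emph{matches} peak $j$ of $r$ if $\max\{Q_{j-1},Q_j\}\leq TP_j$. In this case $h$ varies by a factor of at most $T$ on each of the two runs at this peak.

\begin{lem}\label{lem:rigid}
If $a$ matches the peaks $j,j+1,\dots,j'$ of two test words $r$ and $r'$, then their turning points satisfy $x_l=x'_l$ for $2j-1\leq l\leq2j'-1$.
\end{lem}

\begin{proof}
Suppose that $x_l<x_l'$ for such an $l$. The interval $[x_l,x'_l]$ lies in the run of $r$ that begins at $x_l$, and in the run of $r'$ that ends at $x'_l$. Each of these runs contains a matched peak. So $a/n(r)$ and $a/n(r')$ vary by a factor of at most $T$ on the interval, and $n(r')/n(r)$ varies by a factor of at most $T^2$. But the two runs have different letters. Hence $n(r')/n(r)$ varies by the factor $\prod_{i=x_l}^{x'_l-1}\rho_i^{-1}>T^2$, a contradiction.
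\end{proof}

Two consecutive categories are almost interchangeable if $\rho_i$ is close to $1$. We therefore define the \emph{effective number of categories} as
\[
 \kappa\coloneqq1+\sum_{i=1}^{K-1}(1-\omega_i\gamma_i)\leq K .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $\alpha>1$ and $m=\lceil1/(\alpha-1)\rceil$. There are constants $c_\alpha,c'_\alpha>0$, depending only on $\alpha$, such that the following holds for all $K$ and all $(\omega,\gamma)\in\Omega$.
\begin{enumerate}
 \item[\textup{(a)}] The matrix $A_m$ is a $(1+1/m)$-transformation, and a $1$-transformation if $m\geq K/2$. Hence
 \[
  p_\alpha(C)\leq\sum_{v=0}^{m-1}\binom K{2v+1}\leq K^{2m-1}.
 \]
 \item[\textup{(b)}] If the weights are positive, then $p_\alpha(C)\geq c_\alpha\kappa^{2m-1}$.
 \item[\textup{(c)}] If the weights are positive and $\alpha\neq1+1/m$, then $p_\alpha(C)\leq c'_\alpha\kappa^{2m-1}$.
\end{enumerate}
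\end{theorem}

\begin{proof}
(a) The matrix $A_m$ has rank $K$, so the first claim follows from Lemma~\ref{lem:char} and Theorem~\ref{thm:cover}(a). If $m\geq K/2$, then every word has fewer than $m$ valleys, and $V_m=V$. Finally, $1+1/m\leq\alpha$.

\medskip
(b) The choice of $m$ gives $\delta\coloneqq\frac1\alpha-\frac{m-1}m>0$. Put $s=\lceil2/\delta\rceil$, $T=4/\delta$ and $\Lambda=2\ln T$.

\emph{The grid.} Starting with $b_0=1$, let $b_{l+1}$ be the first category with $\sum_{i=b_l}^{b_{l+1}-1}(1-\rho_i)>\Lambda$, as long as one exists. Let $b_L$ be the last category obtained. Each of these sums is at most $\Lambda+1$, and the remaining sum is at most $\Lambda$. Hence $\kappa\leq(L+1)(\Lambda+1)$. If $L<2s$, then $\kappa$ is bounded in terms of $\alpha$, and the claim follows from $p_\alpha(C)\geq1$. Otherwise $B=\lfloor(L-1)/(2s-1)\rfloor$ is at least $1$ and satisfies $L+1\leq2s(B+1)\leq4sB$. Thus
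\begin{equation}\label{eq:B}
 B\geq\frac{\kappa}{4s(\Lambda+1)}.
\end{equation}
Form $J_1,\dots,J_{2s-1}$ from successive groups of $B$ of the categories $b_1,\dots,b_{L-1}$. Condition \eqref{eq:grid} holds because $\rho_i\leq\exp(-(1-\rho_i))$.

\emph{Matching a test word.} Let $A$ be an $\alpha$-transformation with $p$ rows, none of them zero. By Lemma~\ref{lem:char}, the rows lie in $V$. We claim that for every test word $r$, some row matches $m$ consecutive peaks of $r$.

By Lemma~\ref{lem:char}, a non-negative combination of the rows lies between $n(r)$ and $\alpha n(r)$. It has $\sum P_j\geq s$ and $\sum Q_j\leq\alpha(s+1)$. By linearity, some row $a$ satisfies
\begin{equation}\label{eq:ratio}
 \sum_{j=1}^sP_j\geq\frac s{\alpha(s+1)}\sum_{j=0}^sQ_j>\Bigl(\frac1\alpha-\frac\delta2\Bigr)\sum_{j=0}^sQ_j .
\end{equation}
Suppose that $a$ does not match $m$ consecutive peaks. Consider a maximal group $j,\dots,j+l-1$ of matched peaks, so that $l\leq m-1$. Choose a peak $i^*$ of the group with largest value $P_{i^*}$. By \eqref{eq:PQ}, we may use $Q_{i-1}\geq P_i$ for $i\leq i^*$ and $Q_i\geq P_i$ for $i\geq i^*$. This gives
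\[
 \sum_{i=j-1}^{j+l-1}Q_i\geq P_{i^*}+\sum_{i=j}^{j+l-1}P_i\geq\frac{l+1}l\sum_{i=j}^{j+l-1}P_i .
\]
Different maximal groups involve disjoint sets of indices on the left. So the matched peaks contribute at most $\frac{m-1}m\sum Q_j$ to $\sum P_j$. An unmatched peak has $P_j\leq(Q_{j-1}+Q_j)/T$. Altogether,
\[
 \sum_{j=1}^sP_j\leq\Bigl(\frac{m-1}m+\frac2T\Bigr)\sum_{j=0}^sQ_j=\Bigl(\frac1\alpha-\frac\delta2\Bigr)\sum_{j=0}^sQ_j .
\]
This contradicts \eqref{eq:ratio} and proves the claim.

\emph{Counting.} There are at most $ps$ choices of a row and of $m$ consecutive peak indices. By Lemma~\ref{lem:rigid}, each choice fixes $2m-1$ turning points, so it serves at most a fraction $B^{-(2m-1)}$ of the test words. Hence $p\geq B^{2m-1}/s$, and \eqref{eq:B} yields (b).

\medskip
(c) Define $\eta\in(0,1)$ by $(1-\eta)^{2m-1}=(1+1/m)/\alpha$. Divide $[1,K]$ from left to right into intervals $[a,b]$, called cells, each as long as possible subject to $\sum_{i=a}^{b-1}(1-\rho_i)\leq\eta$. Every cell has $\prod_{i=a}^{b-1}\rho_i\geq1-\eta$. Every cell except the last has $\sum_{i=a}^{b}(1-\rho_i)>\eta$. So there are at most $1+(\kappa-1)/\eta\leq\kappa/\eta$ cells.

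Categories $x_1\leq\dots\leq x_{2m-1}$ define a word $r$ by letting $r_i=\gl$ if and only if $|\{l:x_l\leq i\}|$ is even. Every word with fewer than $m$ valleys arises in this way. Replace each $x_l$ by the first category of its cell, and call the resulting word $r'$. At most $(\kappa/\eta)^{2m-1}$ words $r'$ occur. The words $r$ and $r'$ differ only at positions $i\in[a,b-1]$ of at most $2m-1$ cells $[a,b]$. By \eqref{eq:monotone} and the remark after it, some multiple of $n(r')$ lies between $n(r)$ and $(1-\eta)^{-(2m-1)}n(r)$.

Together with Theorem~\ref{thm:cover}(a), this shows that the cone generated by the vectors $n(r')$ satisfies condition (ii) of Lemma~\ref{lem:char}. One further row from the interior of $V$ ensures (i). Hence $p_\alpha(C)\leq(\kappa/\eta)^{2m-1}+1$.
\end{proof}

\subsection{Special Cases}

\begin{itemize}
 \item Suppose that $0<\omega_i\gamma_i\leq\rho$ for a constant $\rho<1$. This holds, for example, for the constant weights $\omega_i=1.5$ and $\gamma_i=0.4$ from the routing study in \cite{KSS26}. Then $\kappa\geq(1-\rho)K$, and for every fixed $\alpha>1$,
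 \[
  p_1(C)=2^{K-1},\qquad p_\alpha(C)=\Theta\bigl(K^{2\lceil1/(\alpha-1)\rceil-1}\bigr).
 \]
 The order is $K$ for $\alpha\geq2$, it is $K^3$ for $\frac32\leq\alpha<2$, and it is $K^5$ for $\frac43\leq\alpha<\frac32$. Any fixed improvement of the factor $1+1/m$ thus raises the exponent by at least two. Table~\ref{tab:sizes} lists some sizes.
 \item If the weights are positive and $\kappa$ stays bounded, then $p_\alpha(C)$ is bounded independently of $K$ for every $\alpha>1$, although $C$ still has $2^{K-1}$ facets. This follows from (c), applied to a slightly smaller factor if necessary.
 \item If $\gamma=0$ or $\omega=0$, then $C$ has only $K$ facets by Lemma~\ref{lem:facets}. So the positivity assumption in (b) cannot simply be dropped.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\toprule
$K$&$A_1$, factor $2$&$A_2$, factor $3/2$&$A_3$, factor $4/3$&exact\\\midrule
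4&4&8&8&8\\
10&10&130&382&512\\
20&20&1\,160&16\,664&524\,288\\
30&30&4\,090&146\,596&536\,870\,912\\\bottomrule
\end{tabular}
\caption{Numbers of objectives for positive weights.}\label{tab:sizes}
\end{table}

\begin{example}
Let $K=3$, $\omega_1=\omega_2=1$ and $\gamma_1=\gamma_2=\rho\in(0,1)$. The rows of $A_1$ are $(1,1,1)$, $(\rho,1,1)$ and $(\rho^2,\rho,1)$. The omitted facet normal is $\nu=(\rho,\rho,1)^\top$. For $y^*=(1,0,\rho)^\top$ and $y=(0,1+\rho,0)^\top$ we get $A_1(y-y^*)=(0,1-\rho,0)^\top$, so $y$ is discarded in favor of $y^*$. The loss is $\nu^\top y^*/\nu^\top y=2/(1+\rho)$, which tends to $2$ as $\rho\downarrow0$.
\end{example}

\section{Weights between Non-Consecutive Categories}\label{sec:pairs}

In addition to $(\omega,\gamma)\in\Omega$, let $E$ be a set of $k$ pairs $(i,j)$ with $j\geq i+2$ and weights $\omega_{ij},\gamma_{ij}\geq0$. The numerical representations are now
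\[
 V^E\coloneqq\{\nu\in V:\ \omega_{ij}\nu_i\leq\nu_j,\ \gamma_{ij}\nu_j\leq\nu_i\text{ for all }(i,j)\in E\}.
\]
We call the weights \emph{consistent} if $V^E$ has an interior point. The ordering cone $C^E\coloneqq(V^E)^*$ is then pointed, and Lemma~\ref{lem:char} applies to it.

\begin{theorem}\label{thm:pairs}
Let $\alpha>1$, $m=\lceil1/(\alpha-1)\rceil$ and $k\geq0$.
\begin{enumerate}
 \item[\textup{(a)}] All consistent weights with $|E|=k$ satisfy $p_\alpha(C^E)\leq(3K^{2m+3})^{4k+1}$.
 \item[\textup{(b)}] For all integers $B\geq1$ and $K>(k+1)(mB+1)$, there are consistent weights with $|E|=k$ and $\omega_1=\dots=\omega_{K-1}=1$ such that
 \[
  p_\alpha(C^E)\geq\bigl(\tfrac12B^{m/(8\alpha)}\bigr)^{k+1}.
 \]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The categories that occur in $E$ cut $[1,K]$ into at most $2k+1$ segments, where adjacent segments share an endpoint. Let $W$ be the set of all $\mu\in V^E$ whose restriction to each segment lies in the cone $V_{m+2}$ of that segment. Given $\nu\in V^E$, apply Theorem~\ref{thm:cover}(b) on each segment. The approximations agree with $\nu$ at all endpoints. They therefore fit together and satisfy the constraints of $E$. This gives $\mu\in W$ with $\nu\leqq\mu\leqq\alpha\nu$.

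To count generators of $W$, introduce a coefficient for every generator of $V_{m+2}$ on every segment, and a slack variable for each of the $2k$ additional inequalities. With $d=4k+1$ and $M=K^{2m+3}$, these are at most $dM$ variables. They are subject to at most $4k$ homogeneous equations: one for each shared endpoint and one for each slack variable. The cone $W$ is a linear image of the cone of non-negative solutions. An extreme ray of the latter is determined by its support, which is non-empty and has at most $d$ elements. After adding one row from the interior of $V^E$, Lemma~\ref{lem:char} gives
\[
 p_\alpha(C^E)\leq\sum_{i=0}^d\binom{dM}i\leq(3M)^d .
\]

(b) Put $s=\lceil m/2\rceil$, $T=4(s+1)\alpha$, $\rho=T^{-3}$ and $R=\rho^{-K}$. Then
\begin{equation}\label{eq:s}
 m/2\leq2s-1\leq m\qquad\text{and}\qquad(s-1)(\alpha-1)\leq\tfrac12 .
\end{equation}
Divide $[2,K]$ into successive intervals $I_0,\dots,I_k$ with at least $mB+1$ elements each, and let $b_t=\min I_t$. Let $E=\{(1,b_t):t=1,\dots,k\}$, and for these $t$ set
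\[
 \omega_{1b_t}=R^t,\qquad\gamma_{1b_t}=\rho R^{-t},\qquad\gamma_{b_t-1}=0 .
\]
All other $\gamma_i$ equal $\rho$, and all $\omega_i$ equal $1$.

Each \emph{branch} $\{1\}\cup I_t$ is now a chain of categories with positive weights, and all its products of opposite weights equal $\rho$. Its constraints imply $R^t\nu_1\leq\nu_i\leq R^{t+1}\nu_1$ for $i\in I_t$. So the remaining constraints $\nu_{b_t-1}\leq\nu_{b_t}$ for $t\geq1$ are redundant. Thus $V^E$ is described by the constraints of the $k+1$ branches, which share only category $1$. In particular, the weights are consistent, and every non-zero vector of $V^E$ is strictly positive.

Each branch has at least $(2s-1)B$ inner categories and therefore carries a grid as in Section~\ref{subsec:number}. Choose a test word on every branch. Let $\nu\in V^E$ be the vector with $\nu_1=1$ that follows all of them. Let $A$ be an $\alpha$-transformation with $p$ rows, none of them zero, and let $\mu=\sum_a\lambda_aa$ be a non-negative combination of its rows with $\nu\leqq\mu\leqq\alpha\nu$.

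Fix a branch and a row $a$, and define $P_j$ and $Q_j$ from $h=a/\nu$. Then $Q_0=a_1$. Consider the linear function
\[
 F(a)=Q_0-\sum_{j=1}^s(Q_{j-1}-P_j)-\frac1T\sum_{j=0}^sQ_j .
\]
By \eqref{eq:PQ}, we have $F(a)\leq a_1$, and also $Q_0-\sum_{j=1}^s(Q_{j-1}-P_j)\leq P_i$ for every $i$. If peak $i$ is not matched, then $P_i\leq\frac1T\sum Q_j$, and so $F(a)\leq0$. On the other hand, all values $P_j$ and $Q_j$ of $\mu$ lie between $1$ and $\alpha$. The two terms $Q_0$ outside the last sum cancel, and \eqref{eq:s} gives
\[
 F(\mu)\geq1-(s-1)(\alpha-1)-\frac{(s+1)\alpha}T\geq\frac14 .
\]

Let $\ell(a)$ be the number of branches on which $a$ matches all $s$ peaks. Summing over the branches gives $\sum_a\lambda_aa_1\ell(a)\geq(k+1)/4$. Since $\sum_a\lambda_aa_1=\mu_1\leq\alpha$, some row has $\ell(a)\geq(k+1)/(4\alpha)$. By Lemma~\ref{lem:rigid}, this row and the set of these branches fix
\[
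 (2s-1)\ell(a)\geq\frac{m(k+1)}{8\alpha}
\]
turning points, each of which has $B$ possible positions. There are at most $2^{k+1}p$ choices of a row and a set of branches, and together they serve all choices of test words. Hence $2^{k+1}p\geq B^{m(k+1)/(8\alpha)}$.
\end{proof}

For fixed $k$ and $\alpha\leq2$, we may take $B$ proportional to $K$. The worst-case exponent of $K$ then lies between $(k+1)m/16$ and $(4k+1)(2m+3)$, so it is of order $(k+1)/(\alpha-1)$. If all pairs may carry weights, take $B=\lceil2^{16\alpha}\rceil$ and $k+1=\lfloor(K-1)/(mB+1)\rfloor$. Then $p_\alpha(C^E)\geq2^{k+1}$. In that model, every constant factor requires exponentially many objectives in the worst case.

\section{Conclusion}\label{sec:conclusion}

For weights between consecutive categories, exponentially many objectives are needed only for an exact transformation. The facets with fewer than $m$ valleys return only efficient solutions and guarantee the factor $1+1/m$. For constant positive weights, no linear transformation has a smaller exponent at the same accuracy. Polynomial size persists if a bounded number of further pairs is compared, and it is lost if all pairs may be compared.

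Three questions remain. At the factors $\alpha=1+1/m$, our bounds match only if $\kappa$ is of order $K$. For non-consecutive weights, the exponent is determined only up to a constant factor. Finally, our results count linear objectives. They do not bound the number of efficient solutions, and the effect on the running time of routing algorithms has yet to be tested.

\end{document}
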